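# Exactly Unbiased Policy Gradients for Stochastic LQR and a Stability-Radius Threshold for Finite Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy gradient methods for the linear quadratic regulator are usually driven by biased estimates, because their update directions depend nonlinearly on the unknown dynamics. This paper asks whether the bias can be removed exactly from a dataset of fixed size. We show that $4n_x+6$ off-policy transitions, where $n_x$ is the state dimension, give an exactly unbiased natural policy gradient for every stabilizing gain and every noise distribution with zero mean and finite covariance. For Gaussian excitation and noise, finite variance has a sharp threshold, which no amount of data can move. It is determined by the distance to the nearest complex plant with a singular Lyapunov equation. Under an $\mathcal H_\infty$ small-gain condition with an optimal constant, one estimator is both exactly unbiased and asymptotically efficient. Laplace excitation removes the threshold altogether.

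## 1. Introduction

Policy gradient methods improve a controller along directions estimated from data. Their classical analysis assumes that these estimates are unbiased and have finite variance. It is therefore useful to know when such estimates exist.

For the linear quadratic regulator (LQR), Fazel et al. (2018) proved global convergence of gradient descent, the natural policy gradient (NPG) and the Gauss–Newton method (GNM). When the dynamics are unknown, evaluating the update at an identified model introduces bias. So do smoothing and truncation in zeroth-order schemes. Song et al. (2026) analyze both approaches and require the bias to decay along the iterations. Li and Xie (2026) use rollouts whose length grows logarithmically as the admissible bias decreases.

A third approach estimates the matrices in the update from the Bellman equation [Tu and Recht (2018)]. Song, Gros and Iannelli (2025) do this with one dataset of independent transitions, whose states and inputs are Gaussian. They identify errors-in-variables bias as the main obstacle and propose a primal–dual estimator. Their guarantees concern an error that vanishes as the dataset grows. They do not address whether *any* function of that finite dataset has exactly the right mean.

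Related ideas appear outside control. Bias can be removed with a random, unbounded number of samples [Rhee and Glynn (2015)]. The reciprocal of a normal mean of known sign has an unbiased estimator with infinite variance [Voinov (1985); Andrews and Armstrong (2017)]. Finite-variance unbiased estimability is governed by likelihood ratios [Barankin (1949)]. Our construction starts from the importance-sampling identity for inverse determinants [Weingarten and Petcher (1981); Sohl-Dickstein (2020)]. It eliminates the noise by inverse-density weighting, as in Lewbel (1997). Khan and Tamer (2010) explain the role of relative tails for such weights.

In this work, we answer the question for the dataset and the parameter vector of Song, Gros and Iannelli (2025).

- **Existence.** The NPG direction has an explicit unbiased estimator from $4n_x+6$ transitions. The GNM direction has one from a larger fixed number (Theorems 1 and 2).
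- **Threshold.** For Gaussian data, we determine the threshold for finite variance, both for known and for unknown noise covariance (Theorem 3 and Corollary 1).
- **Efficiency.** Under a small-gain condition, exact unbiasedness costs nothing asymptotically (Theorem 4).

As an application, NPG converges with a batch size that depends only on $n_x$ (Theorem 5). To our knowledge, neither an exactly unbiased fixed-sample estimator nor such a threshold was previously known for the average-cost LQR.

### Notation

We write $n:=n_x$ and $d:=n_x+n_u$. The symbols $X^\top$ and $X^*$ denote the transpose and the conjugate transpose, except that $K^*$ is the optimal gain. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean or induced norm and the Frobenius norm. The pairing $\langle X,Y\rangle:=\mathrm{Tr}(X^\top Y)$ is bilinear, also for complex matrices. The smallest eigenvalue of a symmetric $X$ is $\lambda_1(X)$, and $\mathsf e_j$ is a coordinate vector. Positive constants $c,c'$ may change from line to line.

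## 2. Problem Setting and Preliminaries

Consider $x_{t+1}=Ax_t+Bu_t+w_t$ with stage cost $x_t^\top Qx_t+u_t^\top Ru_t$, where $Q,R\succ0$ and $M:=[A\ B]\in\mathbb R^{n\times d}$ is unknown. For a gain $K$, set
$$J:=\begin{bmatrix}I\\K\end{bmatrix},\qquad A_K:=MJ,\qquad Q_K:=Q+K^\top RK .$$
Let $\mathcal S$ be the set of gains for which $A_K$ is Schur stable, and let $\Sigma_w$ be the noise covariance. For $K\in\mathcal S$, define $P_K,\Sigma_K,\Psi_K$ by
$$P_K=Q_K+A_K^\top P_KA_K,\qquad \Sigma_K=\Sigma_w+A_K\Sigma_KA_K^\top,\qquad \Psi_K=M^\top P_KM .$$
The average cost is $C(K)=\mathrm{Tr}(P_K\Sigma_w)$, and $\nabla C(K)=2E_K\Sigma_K$ with
$$E_K:=RK+B^\top P_KA_K=RK+[0\ I]\Psi_KJ .$$
The NPG direction is $E_K$, and the GNM direction is $(R+B^\top P_KB)^{-1}E_K$. Following Song, Gros and Iannelli (2025), let $\xi_K$ collect the entries of $B^\top P_KA$, $B^\top P_KB$ and $P_K$. It is a linear function of $\Xi_K:=(P_K,\Psi_K)$.

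**Algorithm 1 (Data collection).** Independently for $k=1,\dots,N$, draw $z^{(k)}=[x^{(k)};u^{(k)}]$ from a density $p$ and observe $x_+^{(k)}=Mz^{(k)}+w^{(k)}$.

**Assumption 1.** The density $p$ is known, continuous and positive. It has zero mean, covariance $\Sigma_z$ and finite eighth moments. The noise is independent of $z$, with zero mean and covariance $\Sigma_w\succ0$. Its distribution need not be known.

In the *Gaussian setting*, both $z$ and $w$ are Gaussian. Song, Gros and Iannelli (2025) use this setting, with block-diagonal $\Sigma_z$ and known $\Sigma_w$. An *estimator* is a possibly randomized function of a deterministic number $N$ of transitions.

The closed-loop gain from the noise to the state and input, normalized by the excitation, is
$$G_K(\zeta):=\Sigma_z^{-1/2}J(\zeta I-A_K)^{-1}\Sigma_w^{1/2},\qquad \gamma_K:=\max_{|\zeta|=1}\|G_K(\zeta)\| . \tag{1}$$
Our variance bounds hold under any one of the following conditions.

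- **(V1)** The setting is Gaussian and $\gamma_K<1$.
- **(V2)** The noise is bounded.
- **(V3)** The noise is Gaussian and $p(z)\ge ce^{-c'\|z\|}$, as for Laplace excitation.

## 3. From Data to Unbiased Policy Gradients via a Change of Variables

Polynomials in $M$ are easy to estimate. One transition gives
$$\hat M:=x_+z^\top\Sigma_z^{-1},\qquad \mathbb E\hat M=M, \tag{2}$$
and products of entries of independent copies estimate monomials with finite variance. In particular, let $\chi(\zeta):=\det(\zeta I-A_K)$. From $n$ transitions, form the matrix $\check A$ whose $j$-th column is that of $\hat M^{(j)}J$. By multilinearity,
$$\hat\chi(\zeta):=\det(\zeta I-\check A)\quad\text{satisfies}\quad \mathbb E\hat\chi(\zeta)=\chi(\zeta). \tag{3}$$

The difficulty is the resolvent $\Phi(\zeta):=(\zeta I-A_K)^{-1}$. Combine two transitions into a complex one by setting $x:=x^{(1)}+\sqrt{-1}\,x^{(2)}$, and likewise for $u,z,x_+,w$. Define the observable quantities
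$$e:=\zeta x-x_+,\qquad v:=u-Kx .$$
Let $\phi$ be the uniform probability density on the set of vectors in $\mathbb C^d$ whose entries have modulus at most $\sqrt2$. Set
$$H(\zeta):=\frac{\phi(e,v)}{p(z^{(1)})\,p(z^{(2)})}\;xe^* . \tag{4}$$

**Lemma 1.** Under Assumption 1, for $K\in\mathcal S$ and $|\zeta|=1$,
$$\mathbb E[H(\zeta)\mid w]=|\chi(\zeta)|^{-2}\,\Phi(\zeta).$$

*Proof.* The dynamics give $e=(\zeta I-A_K)x-Bv-w$. For fixed $w$, the map $(x,u)\mapsto(e,v)$ is a complex affine bijection with real Jacobian $|\chi(\zeta)|^2$. The denominator in (4) cancels the density of $(x,u)$. Hence
$$\mathbb E[H\mid w]=|\chi|^{-2}\int\phi(e,v)\,\Phi\,(e+Bv+w)e^*\,de\,dv .$$
Finally, $\int\phi\,ee^*=I$, $\int\phi\,ve^*=0$ and $\int\phi\,e^*=0$. ∎

The right-hand side does not depend on $w$, which is why the noise distribution is not needed. The factor $|\chi|^{-2}$ can be canceled using (3).

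**Algorithm 2 (Unbiased estimation).** The input is $K$ and $N_0:=4n+6$ transitions. Each transition is used once.

1. Draw $\zeta$ uniformly on the unit circle.
2. For $l=1,2$, form two copies $\hat\chi_l,\hat\chi_l'$ of (3) and one copy $H_l$ of (4). Set $\hat\Phi_l:=\hat\chi_l\,\overline{\hat\chi_l'}\,H_l$.
3. Form two copies $\hat M_1,\hat M_2$ of (2).
4. Set $\hat P:=\mathrm{Re}(\hat\Phi_1^*Q_K\hat\Phi_2)$ and $\hat\Psi:=\hat M_1^\top\hat P\hat M_2$.
5. Read $\hat\xi_K$ and $\hat E_K$ from $\hat\Xi:=(\hat P,\hat\Psi)$.

**Theorem 1.** Under Assumption 1, for every plant and every $K\in\mathcal S$,
$$\mathbb E\hat\xi_K=\xi_K,\qquad \mathbb E\hat E_K=E_K .$$
Under (V1), (V2) or (V3), the second moments are finite. They are uniformly bounded on compact sets of stabilizing gains on which the condition holds.

The proof is given in Appendix A.1. The sample size does not depend on $n_u$. For large $n_u$, it is too small to identify $B$ even without noise. The same change of variables also handles GNM.

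**Theorem 2.** Let $g,h$ be real polynomials in the entries of $M$. Under Assumption 1, there is an estimator with mean $g(M)/h(M)$ at every $M$ with $h(M)\ne0$. Its sample size depends only on $g$ and $h$, and its variance is finite under (V2) or (V3). In particular, for each $K$, the GNM direction has an estimator that is unbiased at every plant stabilized by $K$.

The proof is given in Appendix A.2.

## 4. The Threshold for Finite Variance

We now work in the Gaussian setting and show that a restriction such as (V1) is unavoidable.

**Definition 1.** Let $f$ be real analytic near $M$. We call $f$ *estimable with finite variance* at $(M,\Sigma_w)$ if some estimator has finite variance there and has mean $f(M')$ for all $(M',\Sigma_w')$ in a neighborhood. When $\Sigma_w$ is *known*, the mean is prescribed only for $\Sigma_w'=\Sigma_w$.

The neighborhood may be arbitrarily small, and the estimator may be tailored to it.

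For $\Delta\in\mathbb C^{n\times d}$, define
$$M_\Delta:=M+\Sigma_w^{1/2}\Delta\Sigma_z^{-1/2},\qquad \|\Delta\|_\circ:=\max_{a\in\mathbb R^d,\ \|a\|=1}\|\Delta a\| .$$
The maximum is over real vectors, so $\|\Delta\|_\circ\le\|\Delta\|\le\sqrt2\|\Delta\|_\circ$. Let $r_f$ be the supremum of all $r$ such that the germ of $\Delta\mapsto f(M_\Delta)$ at zero extends holomorphically to $\{\|\Delta\|<r\}$. Define $r_f^\circ$ in the same way using $\|\cdot\|_\circ$.

**Theorem 3.** In the Gaussian setting, the following hold.

(a) Suppose $\Sigma_w$ is unknown. If $r_f>1$, then $f$ is estimable with finite variance from $d$ transitions. If $r_f<1$, it is not estimable with finite variance from any number of transitions.

(b) Suppose $\Sigma_w$ is known. The same conclusions hold for $r_f^\circ>1/\sqrt2$ and $r_f^\circ<1/\sqrt2$, respectively.

The proof is given in Appendix A.3. The theorem applies to any analytic target, including the GNM direction. For $\xi_K$ and $E_K$, the radii have a system-theoretic meaning. Define
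$$\rho_K:=\min\{\|\Delta\|:\ M_\Delta J\text{ has eigenvalues }\lambda,\lambda'\text{ with }\lambda\lambda'=1\}, \tag{5}$$
where the same eigenvalue may be taken twice. Define $\rho_K^\circ$ likewise using $\|\cdot\|_\circ$. These are the distances to the nearest complex plant whose Lyapunov equation is singular.

**Lemma 2.** Let $K\in\mathcal S$, and let $f$ be $P_K$, $\xi_K$ or $E_K$. Then $r_f=\rho_K$ and $r_f^\circ=\rho_K^\circ$. Moreover,
$$\frac1{\gamma_K}\le\rho_K\le\frac1{\max\{\|G_K(1)\|,\|G_K(-1)\|\}},\qquad \frac{\rho_K}{\sqrt2}\le\rho_K^\circ\le\rho_K . \tag{6}$$

The proof is given in Appendix A.4. The number $1/\gamma_K$ is the complex stability radius in the sense of Hinrichsen and Pritchard (1986). Combining Theorem 3 and Lemma 2 gives the following result.

**Corollary 1.** In the Gaussian setting, finite-variance estimability of each of $\xi_K$ and $E_K$ is as follows.

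| Noise covariance | Possible with $N=d$ | Impossible for every $N$ |
|---|---|---|
| unknown | $\rho_K>1$ | $\rho_K<1$ |
| known | $\rho_K^\circ>1/\sqrt2$ | $\rho_K^\circ<1/\sqrt2$ |

The estimators behind Corollary 1 depend on the nominal plant. Algorithm 2 does not, and the constant in its condition (V1) is optimal.

**Corollary 2.** Fix $K,\Sigma_z,\Sigma_w$ in the Gaussian setting. Suppose the set $\mathcal M(\bar\gamma)$ of plants stabilized by $K$ with $\gamma_K<\bar\gamma$ is nonempty. Consider estimators of $\xi_K$, or of $E_K$, that are unbiased for all stabilized plants and all noise covariances. One of them has finite variance throughout $\mathcal M(\bar\gamma)$ if and only if $\bar\gamma\le1$.

*Proof.* Sufficiency follows from Theorem 1. For necessity, let $\bar\gamma>1$ and $g_0:=\|\Sigma_z^{-1/2}J\Sigma_w^{1/2}\|$. The matrix inside this norm is a Fourier coefficient of $G_K$ for every stabilized plant. Since $\mathcal M(\bar\gamma)$ is nonempty, $g_0<\bar\gamma$.

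A plant with $A_K=\alpha I$, $0<\alpha<1$, has $\gamma_K=\|G_K(1)\|=g_0/(1-\alpha)$. Choose $\alpha$ so that this lies in $(1,\bar\gamma)$. Then $\rho_K<1$ by (6), and Corollary 1 applies. ∎

**Remark 1.** The threshold is a consequence of Gaussian excitation. Keep the noise Gaussian and $\Sigma_z$ fixed. With Laplace excitation, (V3) gives finite variance at *every* stabilized plant. With bounded excitation, $\xi_K$ and $E_K$ are estimable with finite variance at *no* stabilized plant, as shown in Appendix A.3.

## 5. Variance Reduction and Convergence of the NPG Method

### 5.1 Reducing the Variance Without Introducing Bias

The variance of Algorithm 2 can be very large, especially in high dimension. A sampled value iteration forgets it geometrically. Start from $\hat P_0:=\hat P$ and set
$$\hat P_{j+1}:=Q_K+\bar A_j^\top\hat P_j\bar A_j',$$
where $\bar A_j$ and $\bar A_j'$ each average $m$ fresh copies of $\hat MJ$. Writing $P=P_K$, define
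$$\kappa:=\lambda_1(P^{-1/2}Q_KP^{-1/2}),\qquad \sigma^2:=\mathbb E\|P^{1/2}(\hat M-M)JP^{-1/2}\|_F^2,$$
and $\nu_j:=\mathbb E\|P^{-1/2}(\hat P_j-P)P^{-1/2}\|_F^2$.

**Lemma 3.** Every $\hat P_j$ is unbiased. If $\nu_0<\infty$ and $m\ge2\sigma^2/\kappa$, then
$$\nu_j\le e^{-\kappa j}\nu_0+\frac{3\sigma^2}{\kappa m}.$$

The proof is given in Appendix A.5. The initial variance thus enters the sample size only logarithmically.

To obtain the best asymptotic constant, we use a one-step correction [van der Vaart (1998), Section 5.7] with independent unbiased ingredients. The Bellman equation is the linear system
$$\mathcal B\,\Xi_K=(Q_K,0),\qquad \mathcal B(P,\Psi):=(P-J^\top\Psi J,\ \Psi-M^\top PM). \tag{7}$$
Define a random linear map $\hat{\mathcal I}$ as follows. Given $(Y_1,Y_2)$, run Algorithm 2 with $Y_1+J^\top Y_2J$ in place of $Q_K$, and return $(\hat P,\hat\Psi+Y_2)$.

**Algorithm 3 (Efficient unbiased estimation).** Let $m:=\lceil N^{2/3}\rceil$, and suppose $N':=N-(2N_0+1)m\ge2$.

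1. On disjoint data, average $m$ copies each of $\hat\Xi$, $\hat{\mathcal I}$ and $\hat M$. Call the averages $\tilde\Xi$, $\tilde{\mathcal I}$ and $\tilde M$.
2. On the remaining $N'$ transitions, form $M_k:=\tilde M+(x_+^{(k)}-\tilde Mz^{(k)})z^{(k)\top}\Sigma_z^{-1}$.
3. Obtain $\hat{\mathcal B}$ from (7) by replacing $M^\top PM$ with $\frac1{N'(N'-1)}\sum_{k\ne l}M_k^\top PM_l$.
4. Read $\xi_K^\sharp$ from $\Xi^\sharp:=\tilde\Xi+\tilde{\mathcal I}\big((Q_K,0)-\hat{\mathcal B}\tilde\Xi\big)$.

**Theorem 4.** Under Assumption 1, $\mathbb E\xi_K^\sharp=\xi_K$ for every plant and every $K\in\mathcal S$. Under (V1), (V2) or (V3),
$$\lim_{N\to\infty}N\,\mathrm{Cov}(\xi_K^\sharp)=\mathcal J(\Sigma_z^{-1}\otimes\Sigma_w)\mathcal J^\top,\qquad \mathcal J:=\frac{\partial\xi_K}{\partial\,\mathrm{vec}(M)} . \tag{8}$$
For Gaussian noise, this is the Cramér–Rao bound.

The proof is given in Appendix A.6.

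**Remark 2.** For Gaussian noise, (8) is also the local asymptotic minimax bound for biased estimators [van der Vaart (1998), Theorem 8.11]. When $\mathcal J\ne0$, accuracy $\epsilon$ in $\xi_K$ therefore requires order $\epsilon^{-2}$ transitions in the worst case over any neighborhood of plants. The $\mathcal O(\epsilon^{-1})$ count in Theorem 5 of Song, Gros and Iannelli (2025) cannot hold in this uniform sense. We do not use their estimation bounds.

### 5.2 NPG With a Fixed Batch Size

Let $\hat E_i$ be the output of Algorithm 2 at $K_i$ on $4n+6$ fresh transitions. Consider
$$K_{i+1}=K_i-2\eta_i\hat E_i,\qquad \eta_i=\frac{2}{\mu(i+i_0)},\qquad 0<\mu\le\frac{4\lambda_1(R)\lambda_1(\Sigma_w)}{\|\Sigma_{K^*}\|}. \tag{9}$$

**Theorem 5.** Let $K_0\in\mathcal S$. Suppose Assumption 1 holds, and one of (V1)–(V3) holds throughout $\mathcal D:=\{K\in\mathcal S:C(K)\le2C(K_0)\}$. For every $\delta\in(0,1)$, there are $i_0$ and $c_\delta$ such that, for all $\epsilon>0$ and $i\ge c_\delta/\epsilon$,
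$$\mathbb P\{K_j\in\mathcal D\text{ for all }j,\ \ C(K_i)-C(K^*)\le\epsilon\}\ge1-\delta .$$

The proof in Appendix A.7 is a standard confinement argument, as in Song et al. (2026). The new feature is that the batch size is independent of the accuracy, the iteration and the stability margin. Our dependence on $1/\delta$ is polynomial, whereas that of Li and Xie (2026) is polylogarithmic.

## 6. Numerical Example

The benchmark in Song, Gros and Iannelli (2025) has
$$A=\begin{bmatrix}1.01&0.01&0\\0.01&1.01&0.01\\0&0.01&1.01\end{bmatrix},\quad B=R=I_3,\quad Q=0.001I_3,\quad \Sigma_w=0.1I_3,\quad \Sigma_z=I_6 .$$
It decouples in an orthonormal eigenbasis of $A$. For an eigenvalue $a$, let $\pi>0$ solve $\pi=0.001+a^2\pi/(1+\pi)$. The optimal closed-loop pole is $\lambda=a/(1+\pi)>0$. The corresponding singular value of $G_{K^*}$ peaks at $\zeta=1$, where it equals
$$\frac{\sqrt{0.1\,(1+(\lambda-a)^2)}}{1-\lambda}.$$
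The three values are approximately $10.06$, $9.75$ and $8.22$. By (6), $\rho_{K^*}=1/\gamma_{K^*}\approx0.099$.

Consequently, every unbiased estimator of the NPG direction at this gain has infinite variance, for every $N$ and even with $\Sigma_w$ known. With $\Sigma_z=s^2I_6$ and unknown $\Sigma_w$, the threshold is $s\approx10.06$. Above it, Algorithm 3 attains the Cramér–Rao bound asymptotically. With Laplace excitation, it does so already at $s=1$.

## 7. Conclusion

The bias of the NPG and GNM directions can be removed exactly with a fixed number of off-policy transitions. For Gaussian data, finite variance is decided by the distance to a complex singularity and not by the sample size. We have not treated the equality cases in Theorem 3. It also remains open whether a plant-independent estimator can cover the range $1/\gamma_K\le1<\rho_K$, and what the threshold is for a single trajectory.

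## Appendix A. Proofs

### A.1 Proof of Theorem 1

On the support of $\phi(e,v)$, the identities $x=\Phi(e+Bv+w)$ and $z=Jx+[0;v]$ give
$$\|z-J\Phi(\zeta)w\|\le c, \tag{A.1}$$
uniformly in $|\zeta|=1$. The change of variables in Lemma 1 then yields $\mathbb E[\|H\|_F\mid w]\le c(1+\|w\|)$. By independence given $\zeta$, all products in Algorithm 2 are integrable.

Lemma 1 and (3) give $\mathbb E[\hat\Phi_l\mid\zeta]=\Phi(\zeta)$. Since $\Phi(\zeta)=\sum_{t\ge0}\zeta^{-t-1}A_K^t$, every real matrix $Y$ satisfies
$$\mathbb E[\hat\Phi_1^*Y\hat\Phi_2]=\mathbb E_\zeta[\Phi^*Y\Phi]=\sum_{t\ge0}(A_K^\top)^tYA_K^t. \tag{A.2}$$
Taking $Y=Q_K$ gives $\mathbb E\hat P=P_K$. Independence then gives $\mathbb E\hat\Psi=\Psi_K$.

The factors $\hat\chi$ and $\hat M$ have uniformly bounded second moments. It therefore suffices to bound $\mathbb E\|H(\zeta)\|_F^2$ uniformly in $\zeta$. The same change of variables gives
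$$\mathbb E[\|H\|_F^2\mid w]\le c(1+\|w\|)^2\sup_z\frac1{p(\mathrm{Re}\,z)\,p(\mathrm{Im}\,z)},$$
where the supremum is over $z$ satisfying (A.1).

Under (V2), these $z$ lie in a fixed compact set, on which $p$ is bounded below. Under (V3), the supremum is at most $ce^{c'\|w\|}$, so the bound is integrable. Under (V1), put $\tilde w:=\Sigma_w^{-1/2}w$. By (1) and (A.1), the supremum is at most
$$c\exp\big(\tfrac12(\gamma_K\|\tilde w\|+c')^2\big).$$
The density of $\tilde w$ on $\mathbb C^n$ is proportional to $e^{-\|\tilde w\|^2/2}$, so the bound is integrable when $\gamma_K<1$.

The constants are locally uniform in $K$, and $\gamma_K$ is continuous. This gives the claim for compact sets. ∎

### A.2 Proof of Theorem 2

We have $g/h=gh/h^2$, and the polynomial $gh$ can be estimated on independent data. It remains to estimate $1/h^2$.

Every real polynomial is the determinant of a matrix whose entries are real affine functions of its variables [Valiant (1979)]. Thus
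$$h(M)^2=\det L(M),\qquad L(M)=L_0+\sum_{i,j}M_{ij}L_{ij}\in\mathbb R^{s\times s}.$$
Take $ds$ transitions indexed by $(j,l)$, with $j\le d$ and $l\le s$. Let $v_l$ be the first entry of $z^{(1,l)}$. Let $r$ collect the entries of all $z^{(j,l)}-v_l\mathsf e_j$, omitting the $s$ entries that vanish identically. The linear map from the stacked $z^{(j,l)}$ to $(v,r)$ has determinant $\pm1$.

The observable vector
$$y:=L_0v+\sum_{i,j,l}(x_+^{(j,l)})_i\,L_{ij}\mathsf e_l$$
equals $L(M)v$ plus a linear function of $r$ and the stacked noise $w$. For fixed $w$, the map from the stacked $z^{(j,l)}$ to $(y,r)$ therefore has absolute Jacobian $h(M)^2$. If $\psi$ is the uniform density on the unit cube, then
$$\mathbb E\Big[\psi(y,r)\Big/\prod_{j,l}p(z^{(j,l)})\ \Big|\ w\Big]=h(M)^{-2}.$$
On the support of $\psi(y,r)$, we have $\|z^{(j,l)}\|\le c(1+\|w\|)$. Finite variance under (V2) or (V3) follows as in A.1.

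For GNM, put $h_0:=\det(I-A_K\otimes A_K)$. By Cramer's rule, $h_0P_K$ is polynomial in $M$. The GNM direction is thus rational with denominator $\det\big(h_0(R+B^\top P_KB)\big)$. This is nonzero whenever $A_K$ is stable. ∎

### A.3 Proof of Theorem 3

We may treat the components of $f$ separately. Normalize each transition by
$$a:=\Sigma_z^{-1/2}z,\qquad b:=\Sigma_w^{-1/2}(x_+-Mz).$$
Under the nominal law, $s:=[a;b]$ is standard Gaussian. Write $\mathbb E_0$ and $L^2$ for the expectation and the $L^2$ space of this law.

**Necessity.** We use the following fact. Suppose $\Lambda_\Delta(s)$ is holomorphic in $\Delta$ and locally bounded in $L^2$. Then, for every $T\in L^2$ and every $N$,
$$\Delta\mapsto\mathbb E_0\Big[T\prod_{k=1}^N\Lambda_\Delta(s^{(k)})\Big] \tag{A.3}$$
is holomorphic. Indeed, independence and Cauchy–Schwarz bound the integrand locally in $L^1$. Cauchy's formula on polydiscs and Fubini's theorem then apply.

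*Part (a).* For complex symmetric $\Gamma$ with $\|\Gamma\|<1$, define
$$\Lambda[\Gamma](s):=\det(I+\Gamma)^{-1/2}\exp\big(\tfrac12s^\top s-\tfrac12s^\top(I+\Gamma)^{-1}s\big).$$
The square root is the holomorphic branch equal to one at $\Gamma=0$. For real $\Gamma$, this is the likelihood ratio of $\mathcal N(0,I+\Gamma)$ to $\mathcal N(0,I)$.

If $\|\Gamma\|\le t<1$ and $X:=(I+\Gamma)^{-1}$, then
$$X+X^*-I=X^*(I-\Gamma^*\Gamma)X\succeq\frac{1-t}{1+t}I .$$
Consequently,
$$\mathbb E_0|\Lambda[\Gamma]|^2\le c(t)\int\exp\Big(-\frac{1-t}{2(1+t)}\|s\|^2\Big)ds<\infty. \tag{A.4}$$

Take $\Lambda_\Delta:=\Lambda[\Gamma_\Delta]$, where
$$\Gamma_\Delta:=\begin{bmatrix}0&\Delta^\top\\\Delta&0\end{bmatrix},\qquad\|\Gamma_\Delta\|=\|\Delta\| .$$
For small real $\Delta$, this is the likelihood ratio of the plant $M_\Delta$ with noise covariance $\Sigma_w^{1/2}(I-\Delta\Delta^\top)\Sigma_w^{1/2}$. If $T$ is as in Definition 1, then (A.3) extends $f(M_\Delta)$ to $\|\Delta\|<1$. Hence $r_f\ge1$.

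*Part (b).* With the noise covariance fixed, the likelihood ratio is
$$\Lambda_\Delta=\exp\big(b^\top\Delta a-\tfrac12a^\top\Delta^\top\Delta a\big).$$
For complex $\Delta$, integration over $b$ gives
$$\mathbb E_0|\Lambda_\Delta|^2=\mathbb E_0\exp(\|\Delta a\|^2). \tag{A.5}$$
This is locally bounded on $\|\Delta\|_\circ<1/\sqrt2$. Hence $r_f^\circ\ge1/\sqrt2$.

Identity (A.5) holds for any excitation. For bounded excitation it is locally bounded for all $\Delta$, so $f$ must extend to an entire function. Since $\rho_K<\infty$, Lemma 2 gives the last claim of Remark 1.

**Sufficiency.** We first expand $f$ in powers of linear forms.

**Lemma 4.** Equip $\mathbb C^q$ with any complex norm. Let $F$ be holomorphic on a ball about zero of radius greater than $r$. Then, on the open ball of radius $r$,
$$F(\Delta)=\sum_{k\ge0}r^{-k}\sum_jc_{kj}\,\ell_{kj}(\Delta)^k .$$
Here the inner sums are finite, the linear forms $\ell_{kj}$ have dual norm at most one, and $\sum_j|c_{kj}|\le c(k+1)^{q-1}$.

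*Proof.* Choose a smooth bounded convex domain $\Omega$ that contains the open ball of radius $r$ and whose closure lies in the domain of $F$. Let $\varrho$ be a defining function. The Cauchy–Leray formula [Range (1986), Chapter IV] states that
$$F(\Delta)=\int_{\partial\Omega}\frac{F(\omega)\,d\beta(\omega)}{\langle\partial\varrho(\omega),\omega-\Delta\rangle^{q}},\qquad\Delta\in\Omega,$$
where $\beta$ is a finite complex measure and the denominator does not vanish.

Put $\ell_\omega(\Delta):=r\langle\partial\varrho(\omega),\Delta\rangle/\langle\partial\varrho(\omega),\omega\rangle$. This form omits the value $r$ on the open ball of radius $r$, so its dual norm is at most one. Expanding $(1-\ell_\omega/r)^{-q}$ gives
$$F=\sum_k\binom{k+q-1}{k}r^{-k}\int\ell_\omega^k\,d\beta'$$
for a finite complex measure $\beta'$.

The polynomials $\theta\ell^k$, with $|\theta|\le1$ and $\ell$ in the dual unit ball, form a compact set in a finite-dimensional space. Its convex hull is therefore compact. Each integral above is the total variation of $\beta'$ times a point of this hull, which is a finite convex combination. ∎

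Next we estimate one power $\ell(\Delta)^k$. Arrange $d$ normalized transitions as the columns of $\mathbf a\in\mathbb R^{d\times d}$ and $\mathbf b\in\mathbb R^{n\times d}$. Under a real plant $M_\Delta$, we have $\mathbf b=\Delta\mathbf a+\mathbf w$, with $\mathbf w$ independent of $\mathbf a$.

For a complex matrix $Y$, define Hermite polynomials by
$$\sum_k\frac{t^k}{k!}W_k(Y;\mathbf g)=\exp\big(t\langle Y,\mathbf g\rangle-\tfrac{t^2}2\langle Y,Y\rangle\big).$$
The leading part of $W_k$ is $\langle Y,\mathbf g\rangle^k$. Let $\mathbf g$ be standard Gaussian, $\mathbf m$ a fixed matrix and $\varphi$ a polynomial. The generating function gives
$$\mathbb E|W_k(Y;\mathbf g)|^2=k!\|Y\|_F^{2k},\qquad \mathbb EW_k(Y;\mathbf m+\mathbf g)=\langle Y,\mathbf m\rangle^k,\qquad \mathbb E[W_k(Y;\mathbf g)\varphi(\mathbf g)]=\mathbb E\,\partial_Y^k\varphi(\mathbf g), \tag{A.6}$$
where $\partial_Y$ is the directional derivative.

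*Part (a).* The dual of the operator norm is the nuclear norm. By the singular value decomposition, a form of dual norm at most one can be written as $\ell(\Delta)=\langle Y,\Delta Z\rangle$. Here $Y\in\mathbb C^{n\times d}$, $Z\in\mathbb C^{d\times d}$ and $\|Y\|_F,\|Z\|_F\le1$. Set
$$T_k[\ell]:=W_k(Y;\mathbf b)\,W_k(Z;\mathbf a)/k! .$$
Condition on $\mathbf w$ and apply the third identity in (A.6) to $\mathbf a$. Only the leading part of $W_k(Y;\Delta\mathbf a+\mathbf w)$ survives. Thus $\mathbb ET_k[\ell]=\ell(\Delta)^k$ for every noise covariance. Under the nominal law, $\mathbf a$ and $\mathbf b$ are independent, so
$$\mathbb E_0|T_k[\ell]|^2\le1. \tag{A.7}$$

*Part (b).* We have $\|\Delta\|_\circ^2=\max_S\mathrm{Tr}(\Delta S\Delta^*)$, where $S$ ranges over real positive semidefinite matrices of trace one. For $\ell\ne0$ of dual norm at most one, the minimax theorem gives
$$\max_S\inf_{\ell(\Delta)=1}\mathrm{Tr}(\Delta S\Delta^*)=\inf_{\ell(\Delta)=1}\|\Delta\|_\circ^2\ge1 .$$
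Let $Z:=S^{1/2}$ for a maximizer $S$. Then $|\ell(\Delta)|\le\|\Delta Z\|_F$ for all $\Delta$. Hence $\ell(\Delta)=\langle Y,\Delta Z\rangle$ with $\|Y\|_F\le1$, where now $Z$ is *real* and $\|Z\|_F=1$.

Let $\varphi_1,\dots,\varphi_{D_k}$ be an orthonormal basis, under the Gaussian law, of the real homogeneous polynomials of degree $k$ in $\mathbf a$. Its size satisfies $D_k\le(k+1)^{d^2}$. Set
$$h_k(\mathbf a):=\sum_j\varphi_j(Z)\varphi_j(\mathbf a),\qquad T_k[\ell]:=W_k(Y;\mathbf b)\,h_k(\mathbf a).$$
Since $\mathbf w$ is standard Gaussian, the second identity in (A.6) gives
$$\mathbb ET_k[\ell]=\mathbb E[\langle Y,\Delta\mathbf a\rangle^kh_k(\mathbf a)]=\langle Y,\Delta Z\rangle^k=\ell(\Delta)^k .$$
By rotation invariance and homogeneity,
$$\sum_j\varphi_j(\mathbf a)^2=D_k\|\mathbf a\|_F^{2k}\big/\mathbb E\|\mathbf a\|_F^{2k}.$$
Also $\mathbb E\|\mathbf a\|_F^{2k}=\prod_{i<k}(d^2+2i)\ge2^kk!$, because $d\ge2$. Evaluating at $Z$ yields $\mathbb Eh_k^2\le D_k/(2^kk!)$, and so
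$$\mathbb E_0|T_k[\ell]|^2\le2^{-k}(k+1)^{d^2}. \tag{A.8}$$

*Summation.* Apply Lemma 4 to $f(M_\Delta)$, with $1<r<r_f$ in (a) and $1/\sqrt2<r<r_f^\circ$ in (b). By (A.7) or (A.8), the series
$$T:=\mathrm{Re}\sum_kr^{-k}\sum_jc_{kj}T_k[\ell_{kj}]$$
converges in $L^2$. For all nearby parameters, $s$ is centered Gaussian with covariance close to $I$. Its likelihood ratio is then in $L^2$ by (A.4). Expectations can therefore be taken term by term, which gives $\mathbb ET=f(M_\Delta)$. ∎

### A.4 Proof of Lemma 2

Let $\mathcal U$ be an open ball about zero in either norm, and put $F_\Delta:=M_\Delta J$. If no $F_\Delta$ with $\Delta\in\mathcal U$ has a reciprocal pair of eigenvalues, then $P\mapsto P-F_\Delta^\top PF_\Delta$ is invertible on $\mathcal U$. All three targets then extend holomorphically to $\mathcal U$.

Conversely, suppose one of them extends to $\mathcal U$. We claim that $P_K$ does too. This is immediate for $\xi_K$. For $E_K$, use $(A_K,B)$ as affine coordinates. Differentiating the extension in $B$ with $A_K$ fixed extends $P_KA_K$, and hence $P_K=Q_K+A_K^\top(P_KA_K)$.

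By the identity theorem, $P-F_\Delta^\top PF_\Delta=Q_K$ is now solvable for every $\Delta\in\mathcal U$. Suppose some such $F_\Delta$ has eigenvectors $v,v'$ whose eigenvalues satisfy $\lambda\lambda'=1$. The affine map $\Delta\mapsto F_\Delta$ is onto, hence open. The equation is therefore also solvable for $SF_\Delta S^{-1}$ whenever $S$ is near $I$. Multiplying it by $(Sv)^\top$ and $Sv'$ gives
$$(Sv)^\top Q_K(Sv')=0 .$$
This polynomial identity in $S$ must hold for all $S$. It fails for $S=\mathsf e_1y^\top$ with $(y^\top v)(y^\top v')\ne0$, since $(Q_K)_{11}>0$. This contradiction proves both equalities of radii.

For $|\zeta|\ge1$,
$$\det(\zeta I-F_\Delta)=\chi(\zeta)\det(I-\Delta G_K(\zeta)),$$
and $\|G_K(\zeta)\|\le\gamma_K$ by the maximum principle. Thus $F_\Delta$ is stable when $\|\Delta\|<1/\gamma_K$, which gives the lower bound on $\rho_K$.

At $\zeta=\pm1$, the top singular vectors of $G_K(\zeta)$ give a rank-one $\Delta$ of norm $1/\|G_K(\zeta)\|$ for which the determinant vanishes. This gives the upper bound. The remaining inequalities follow from the comparison of the two norms. ∎

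### A.5 Proof of Lemma 3

Unbiasedness follows by independence and induction. Let $F,F',F_0$ be the images of $\bar A_j,\bar A_j',A_K$ under $X\mapsto P^{1/2}XP^{-1/2}$. Let $D_j:=P^{-1/2}(\hat P_j-P)P^{-1/2}$.

The Lyapunov equation gives $\|F_0\|^2\le1-\kappa$. Therefore
$$\mathbb EFF^\top\preceq(1-\kappa+\sigma^2/m)I\preceq(1-\kappa/2)I .$$
Moreover,
$$D_{j+1}=F^\top D_jF'+(F-F_0)^\top F'+F_0^\top(F'-F_0).$$
The matrices $D_j$, $F-F_0$ and $F'-F_0$ are independent and centered, so these three terms are orthogonal in $L^2$. Hence
$$\nu_{j+1}\le(1-\kappa/2)^2\nu_j+2\sigma^2/m .$$
Iterate this bound, using $(1-\kappa/2)^2\le e^{-\kappa}$ and $1-(1-\kappa/2)^2\ge3\kappa/4$. ∎

### A.6 Proof of Theorem 4

The equation $\mathcal B(P,\Psi)=(Y_1,Y_2)$ is equivalent to
$$P-A_K^\top PA_K=Y_1+J^\top Y_2J,\qquad \Psi=Y_2+M^\top PM .$$
Thus (A.2) gives $\mathbb E\hat{\mathcal I}=\mathcal B^{-1}$. Given $\tilde M$, the matrices
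$$D_k:=M_k-M=w^{(k)}z^{(k)\top}\Sigma_z^{-1}+(M-\tilde M)(z^{(k)}z^{(k)\top}\Sigma_z^{-1}-I)$$
are independent and centered. Hence $\mathbb E\hat{\mathcal B}=\mathcal B$. Independence of $\tilde\Xi$, $\tilde{\mathcal I}$ and $\hat{\mathcal B}$ now gives $\mathbb E\Xi^\sharp=\Xi_K$.

Assume one of (V1)–(V3). All orders below refer to $L^2$ norms. By A.1, the errors of $\tilde\Xi$, $\tilde{\mathcal I}$ and $\tilde M$ are $\mathcal O(m^{-1/2})$. The fourth moment of $\tilde M$ is bounded, since $z$ has eighth moments and $w$ has all moments.

Let $\bar D$ be the average of the $D_k$, and $\bar W$ the average of $w^{(k)}z^{(k)\top}\Sigma_z^{-1}$. Then $\bar W=\mathcal O(N^{-1/2})$ and $\bar D-\bar W=\mathcal O((mN)^{-1/2})$. For fixed $(P,\Psi)$,
$$(\mathcal B-\hat{\mathcal B})(P,\Psi)=\Big(0,\ M^\top P\bar D+\bar D^\top PM+\frac{\sum_{k\ne l}D_k^\top PD_l}{N'(N'-1)}\Big).$$
Terms with different unordered pairs $\{k,l\}$ are orthogonal, so the fraction is $\mathcal O(N^{-1})$. In particular, $\hat{\mathcal B}-\mathcal B=\mathcal O(N^{-1/2})$.

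The estimation error is
$$\Xi^\sharp-\Xi_K=(I-\tilde{\mathcal I}\hat{\mathcal B})(\tilde\Xi-\Xi_K)+\tilde{\mathcal I}(\mathcal B-\hat{\mathcal B})\Xi_K .$$
By independence, the first term is $\mathcal O(m^{-1})$. Replacing $\tilde{\mathcal I}$ by $\mathcal B^{-1}$ in the second costs $\mathcal O((mN)^{-1/2})$. Therefore
$$\Xi^\sharp-\Xi_K=\mathcal B^{-1}\big(0,\ M^\top P_K\bar W+\bar W^\top P_KM\big)+\mathcal O(N^{-2/3}).$$
Differentiating (7) shows that the leading term is the derivative of $\Xi_K$ in the direction $\bar W$. Since $\mathrm{Cov}(\mathrm{vec}\,\bar W)=(\Sigma_z^{-1}\otimes\Sigma_w)/N'$ and $N'/N\to1$, we obtain (8). For Gaussian noise, the Fisher information of one transition about $\mathrm{vec}(M)$ is $\Sigma_z\otimes\Sigma_w^{-1}$, which proves the last claim. ∎

### A.7 Proof of Theorem 5

The cost is smooth on the open set $\mathcal S$, and $\mathcal D$ is compact [Bu et al. (2019)]. The gradient-domination argument of Fazel et al. (2018) gives
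$$C(K)-C(K^*)\le\|\Sigma_{K^*}\|\,\|E_K\|_F^2/\lambda_1(R).$$
Since $\Sigma_K\succeq\Sigma_w$, it follows that
$$2\langle\nabla C(K),E_K\rangle\ge\mu\,(C(K)-C(K^*)). \tag{A.9}$$

Set $C=\infty$ outside $\mathcal S$ and $\bar C:=\min\{C,2C(K_0)\}$. There is a constant $L$ such that, for all $K\in\mathcal D$ and all $X$,
$$\bar C(K+X)\le C(K)+\langle\nabla C(K),X\rangle+L\|X\|_F^2. \tag{A.10}$$
For $\|X\|_F$ below a fixed radius, this follows from Taylor's theorem and compactness. Above that radius, it holds after enlarging $L$, because $\bar C$ is bounded and $\nabla C$ is bounded on $\mathcal D$.

Let $\tau$ be the first index with $K_\tau\notin\mathcal D$, and define the martingale
$$Z_j:=-2\sum_{i<\min\{j,\tau\}}\eta_i\langle\nabla C(K_i),\hat E_i-E_{K_i}\rangle .$$
On $\{\tau<\infty\}$, summing (A.10) and using (A.9) gives
$$C(K_0)\le\sup_j|Z_j|+4L\sum_{i<\tau}\eta_i^2\|\hat E_i\|_F^2 .$$
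Theorem 1 bounds the conditional second moments uniformly before $\tau$. Doob's and Markov's inequalities yield $\mathbb P\{\tau<\infty\}\le c\sum_i\eta_i^2$. Choose $i_0\ge2$ so that this is at most $\delta/2$.

Put $a_i:=\mathbb E[(C(K_i)-C(K^*))\mathbf 1_{\{\tau>i\}}]$ and $t:=i+i_0$. Since $\bar C\ge C(K^*)$, (A.9) and (A.10) give
$$a_{i+1}\le(1-2/t)\,a_i+c/t^2 .$$
By induction, $a_i\le c'/(i+i_0)$ with $c':=\max\{c,i_0a_0\}$. Markov's inequality completes the proof with $c_\delta:=2c'/\delta$. ∎
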